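# How Large Can an Optimal Lifelong Learning Library Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Efficient Lifelong Learning Algorithm (ELLA) represents every task model as a sparse combination of $k$ shared components in $\mathbb{R}^d$. We ask how many components its objective uses when $k$ is unlimited. We prove that the worst-case answer is $\Theta(d^2\log d)$, however many tasks there are. For all losses, data and positive regularization weights, every global minimizer has fewer than $d^2(3\ln d+20)$ nonzero components. For large $d$, some linear regression problems require $d^2\ln d/150$. The upper bound is constructive: a polynomial-time procedure shrinks any library to this size without changing any task model or increasing the objective. We also show that the worst-case relative cost of a smaller $k$ decays polynomially up to $k\approx d^2$ and exponentially afterwards, until it vanishes.

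## 1. Introduction

A lifelong learner must decide how much knowledge to store before it knows how many tasks it will face. In ELLA (Ruvolo & Eaton, 2013), this decision is the number $k$ of columns in a library $\mathbf L\in\mathbb{R}^{d\times k}$. Ruvolo and Eaton tune $k$ by grid search and leave its automatic adjustment to future work.

Dictionary learning suggests that some cap is indispensable. When column lengths are constrained and the codes carry an $L_1$ penalty, an unlimited dictionary stores one column per example (Bach et al., 2008). ELLA's objective makes an apparently minor change: it replaces the length constraint by the penalty $\lambda\|\mathbf L\|_F^2$. *If $k$ is unlimited, does ELLA's optimal library keep growing with the number of tasks?*

In this paper, we show that it does not. Let $K(d)$ be the largest number of nonzero columns in any global minimizer of any instance in dimension $d$. For large $d$,

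$$\frac{1}{150}\,d^2\ln d\;\le\;K(d)\;\le\;\Big(\frac{8}{9\pi}+o(1)\Big)d^2\ln d .$$

The upper bound assumes nothing about how the tasks are related. The factor $d^2$ is roughly the number of columns of similar length at which one orthogonal basis becomes a cheaper substitute. The logarithm arises because about $\log d$ such groups, at different lengths, can coexist in the same space. Local minimizers, by contrast, can be arbitrarily large even when $d=2$. We therefore give a non-local *consolidation* step that enforces the bound on any library while preserving every prediction.

## 2. Related Work

The objective originates in GO-MTL (Kumar & Daumé III, 2012), whose experiments show surplus components going unused on synthetic data. Jedryszek & Crook (2026) observe a similar collapse of features in sparse autoencoders with weight penalties. Other methods control size through an extra mechanism, such as a nonparametric prior (Rai & Daumé III, 2010) or a group penalty (Qu & Wang, 2016; Zhao et al., 2026). Balcan et al. (2015) and Cao et al. (2022) bound the features kept by a lifelong learner when the tasks share a small hidden representation. Our bound needs neither an extra mechanism nor hidden structure.

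The closest theory concerns factorizations of unrestricted size. Frobenius penalties on both factors give the trace norm, for which $d$ columns suffice but the codes are not sparse. The $L_1$ formulation of Bach et al. (2008) needs one column for each of the $T$ examples in general; Dorrell (2026) studies this wide limit for sparse autoencoders. Haeffele & Vidal (2015) show that $dT$ columns suffice when the regularizer and the product have equal degrees of homogeneity. They also observe that unequal degrees can obstruct global optimality guarantees. Shenouda et al. (2023) bound the support of a multi-task Lasso solution by a product of two ranks. We know of no earlier bound for ELLA's objective that depends on $d$ alone.

Several of our tools are borrowed. Obtaining a fractional-power penalty by rescaling factors is familiar (e.g., Hoff, 2017). Testing random vectors against a net of matrices goes back to Gluskin (1981). Projecting a Gaussian vector onto an intersection of slabs is a technique from discrepancy theory (Rothvoss, 2017).

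## 3. Approach

We first formalize the problem and put libraries into a balanced form. We then describe consolidation and prove the upper bounds. Section 4 proves the lower bounds.

Matrices are bold uppercase and vectors are bold lowercase. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute entries. The notation $\mathbf b\in\mathbf B$ means that $\mathbf b$ is a column of $\mathbf B$, with repetitions counted.

### 3.1. The Library Size Problem

Collect the codes of $T$ tasks in $\mathbf S\in\mathbb{R}^{k\times T}$, so that the task models are the columns of $\mathbf{LS}$. We study

$$e(\mathbf L,\mathbf S)=\mathcal L(\mathbf{LS})+\frac{\mu}{T}\|\mathbf S\|_1+\lambda\|\mathbf L\|_F^2, \tag{1}$$

where $\lambda,\mu>0$ and $\mathcal L$ is any continuous nonnegative function. This covers both ELLA's objective and its second-order approximation (Equations 1 and 2 of Ruvolo & Eaton, 2013).

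Let $\mathrm{OPT}_k$ be the minimum with $k$ columns, which exists by coercivity, and let $\mathrm{OPT}_\infty=\inf_k\mathrm{OPT}_k$. The supremum defining $K(d)$ ranges over all $k,T,\mathcal L,\lambda,\mu$. The worst-case price of a cap $k$ is

$$\Delta(d,k)=\sup\frac{\mathrm{OPT}_k}{\mathrm{OPT}_\infty}-1,$$

taken over all instances in dimension $d$ with $\mathrm{OPT}_\infty>0$.

### 3.2. Balanced Libraries

After dividing Equation 1 by $\lambda$ and rescaling $\mathbf S$, we may take the penalty to be

$$\|\mathbf L\|_F^2+2\|\mathbf S\|_1=\sum_j\big(\|\mathbf l_j\|^2+2a_j\big),$$

where the *usage* $a_j$ is the $L_1$ norm of row $j$ of $\mathbf S$. Multiplying a column by $c$ and dividing its row by $c$ preserves all models. For $x,a>0$,

$$\min_{c>0}\big(c^2x^2+2a/c\big)=3(ax)^{2/3}, \tag{2}$$

and the minimum is attained only when $c^2x^2=a/c$.

To *balance* a library, we delete columns of zero length or usage and apply this rescaling to the rest. Afterwards $a_j=\|\mathbf l_j\|^2=:w_j$, which we call the *weight* of column $j$. The penalty is then $3W$, where $W=\sum_jw_j$. Every global minimizer is balanced once its zero columns are deleted.

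If a balanced library factors as $\mathbf L=\mathbf{BM}$, then $(\mathbf B,\mathbf{MS})$ has the same models. Its usages are at most $|\mathbf M|\mathbf w$, with absolute values taken entrywise, so its penalty is at most

$$\|\mathbf B\|_F^2+2\sum_jw_j\|\mathbf m_j\|_1 . \tag{3}$$

We call this the *cost* of the factorization.

Suppose that vectors $\mathbf z_j$ with weights $w_j$ are to be represented. By Equation 2, one new column can carry their components along a unit vector $\mathbf q$ at cost

$$3\Big(\sum_jw_j|\langle\mathbf z_j,\mathbf q\rangle|\Big)^{2/3}. \tag{4}$$

Sum this over an orthonormal basis $\mathbf Q$ of an $n$-dimensional subspace. By concavity, the total is at most

$$3n^{1/3}\Big(\sum_jw_j\|\mathbf Q^\top\mathbf z_j\|_1\Big)^{2/3}\le3(\kappa dn)^{1/3}\Big(\sum_jw_j\|\mathbf z_j\|\Big)^{2/3}. \tag{5}$$

Every basis satisfies this with $\kappa=1$, and some basis satisfies it with $\kappa=2(d+1)/(\pi d)$. To see the latter, let $\chi_n$ be the mean length of a standard Gaussian vector in $\mathbb{R}^n$. Then $\chi_n=n/\chi_{n+1}\ge n/\sqrt{n+1}$, so a uniformly random basis has

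$$\mathbb E\|\mathbf Q^\top\mathbf z\|_1\le\frac{n\sqrt{2/\pi}}{\chi_n}\|\mathbf z\|\le\sqrt{2(n+1)/\pi}\,\|\mathbf z\| .$$

### 3.3. Consolidating a Library

Fix $\varepsilon\in(0,1)$ and a balanced library with $k>d$ columns. Let $(\sigma_i,\mathbf q_i)$ be orthonormal eigenpairs of $\mathbf{LL}^\top$, and put $\Gamma=k(1+\varepsilon^{-2})$.

A threshold $\tau>0$ splits the library into a *tail* $\mathbf L_1$, indexed by $\mathcal J=\{j:w_j\le\tau\}$, and a *head* $\mathbf L_0$. It also classifies each eigenvector as

- *strong* if $\sigma_i>\Gamma\tau$,
- *intermediate* if $d\tau<\sigma_i\le\Gamma\tau$,
- *weak* if $\sigma_i\le d\tau$.

Let $\mathbf P$ project onto the span of the strong eigenvectors. Let $\mathbf G^+$ be the pseudoinverse of $\mathbf G=\mathbf P\mathbf L_0\mathbf L_0^\top\mathbf P$. For $j\in\mathcal J$, define

$$\mathbf c_j=\mathbf L_0^\top\mathbf G^+\mathbf l_j,\qquad\mathbf z_j=\mathbf l_j-\mathbf L_0\mathbf c_j .$$

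Lemma 1 below shows that $\mathbf z_j$ has no strong component.

The *move at $\tau$* deletes the tail and writes each deleted column as $\mathbf L_0\mathbf c_j+\mathbf z_j$. To carry the $\mathbf z_j$, it adds at most $d$ columns as in Equation 4. These lie along the weak eigenvectors and along an orthonormal basis of the intermediate subspace. The move is *improving* if $|\mathcal J|>d$ and its cost is below $3W$. Algorithm 1 uses the eigenvectors themselves as the intermediate basis.

**Algorithm 1** Consolidate($\mathbf L,\mathbf a$)

```
loop
    balance (L, a); if at most d columns remain, stop
    compute the eigenpairs of L Lᵀ;  ε ← 1/5;  Γ ← 26k
    try the move at every positive τ in {w_j} ∪ {σ_i/Γ} ∪ {σ_i/d}
    if no move is improving, stop
    take an improving move L = B M;  L ← B;  a ← |M| a
end loop
return L and the product of all code transformations applied
```

**Computational Complexity:** Each improving move removes a column, so there are at most $k$ passes. A pass needs one $d\times d$ eigendecomposition and tries $O(k)$ moves, each taking $O(k^2d)$ operations. This work is independent of $T$ and uses no training data.

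If $\mathbf M$ is the returned transformation, a stored code $\mathbf s$ becomes $\mathbf{Ms}$. ELLA's running sums $\mathbf A$ and $\mathbf b$ become $(\mathbf M\otimes\mathbf I)\mathbf A(\mathbf M\otimes\mathbf I)^\top$ and $(\mathbf M\otimes\mathbf I)\mathbf b$, so learning can resume without refitting earlier tasks.

### 3.4. Size Guarantees

Propositions 1–3 establish the following:

1. Any library can be losslessly consolidated to $O(d^2\log d)$ columns.
2. Every optimal library already has at most this size.
3. The price of a smaller cap decays exponentially in $k/d^2$.

We begin with two lemmas in the notation of Section 3.3.

**Lemma 1:** For every $\tau>0$, every $j\in\mathcal J$ and every $i$:

A. $\mathbf P\mathbf z_j=\mathbf 0$ and $\|\mathbf c_j\|_1\le\varepsilon$.

B. $\|\mathbf z_j\|\le(1+\varepsilon^2)\sqrt{w_j}$.

C. $\sum_{j\in\mathcal J}\langle\mathbf z_j,\mathbf q_i\rangle^2\le(1+\varepsilon^2)\sigma_i$.

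**Proof:** Since $\mathbf L_1\mathbf L_1^\top\preceq k\tau\mathbf I$, we have $\mathbf G\succeq(\Gamma-k)\tau\mathbf P=k\tau\varepsilon^{-2}\mathbf P$. Hence $\mathbf P\mathbf L_0\mathbf c_j=\mathbf G\mathbf G^+\mathbf l_j=\mathbf P\mathbf l_j$. Also $\|\mathbf c_j\|^2=\mathbf l_j^\top\mathbf G^+\mathbf l_j\le\varepsilon^2/k$. These two facts give (A).

The identity $(\mathbf I-\mathbf P)\mathbf{LL}^\top\mathbf P=\mathbf 0$ yields

$$\mathbf z_j=(\mathbf I-\mathbf P)\big(\mathbf l_j+\mathbf L_1\mathbf L_1^\top\mathbf G^+\mathbf l_j\big),$$

which gives (B).

Finally, the matrix $\mathbf C$ with columns $\mathbf c_j$ has $\|\mathbf C\|_F\le\varepsilon$. The matrix with columns $\mathbf z_j$ is $\mathbf L_1-\mathbf L_0\mathbf C$. This equals $\mathbf L$ times a matrix of operator norm at most $\sqrt{1+\varepsilon^2}$, which gives (C). ■

**Lemma 2:** Suppose that the intermediate bases satisfy Equation 5 with constant $\kappa$ and that no move is improving. Then $x=k/d^2$ satisfies

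$$\Big(1-\frac{2\varepsilon}3\Big)\Big(1-\frac1{dx}\Big)\le(1+\varepsilon^2)^{2/3}\left[\Big(\frac{4\kappa\ln((1+\varepsilon^{-2})dx)}{9x}\Big)^{1/3}+\Big(\frac2x\Big)^{2/3}\right]. \tag{6}$$

**Proof:** Let $n(\tau)$ count the intermediate eigenvectors, and set

$$f(\tau)=\sum_{j\in\mathcal J}\frac{w_j}\tau,\qquad g(\tau)=\sum_{j\in\mathcal J}\Big(\frac{w_j}\tau\Big)^{3/2}.$$

Deleting the tail saves $3\tau f$. By Lemma 1, the added costs are bounded as follows.

- The extra use of the head costs at most $2\varepsilon\tau f$.
- The intermediate columns cost at most $3\tau(\kappa dn)^{1/3}((1+\varepsilon^2)g)^{2/3}$, by Equation 5.
- Weak column $i$ costs at most $3((1+\varepsilon^2)\tau^2f\sigma_i)^{1/3}$, by Equation 4, Cauchy–Schwarz and $\sum_{\mathcal J}w_j^2\le\tau^2f$.

Whenever $|\mathcal J|>d$, we therefore have

$$\Big(1-\frac{2\varepsilon}3\Big)f\le(1+\varepsilon^2)^{2/3}\Big[(\kappa dn)^{1/3}g^{2/3}+f^{1/3}\sum_{i:\,\sigma_i\le d\tau}(\sigma_i/\tau)^{1/3}\Big]. \tag{7}$$

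We now integrate over all scales against $\mathrm d\tau/\tau$. Term-by-term calculation gives

$$\int f=k,\qquad\int g=\frac{2k}3,\qquad\int n\le d\ln\frac\Gamma d,\qquad\int_{\tau\ge\sigma_i/d}\Big(\frac{\sigma_i}\tau\Big)^{1/2}\le2\sqrt d .$$

The tails are nested, so thresholds with $|\mathcal J|\le d$ involve at most $d$ columns altogether. They contribute at most $d$ to $\int f$. Hölder's inequality, applied to each term on the right of Equation 7, gives

$$\Big(1-\frac{2\varepsilon}3\Big)(k-d)\le(1+\varepsilon^2)^{2/3}\Big[\Big(\kappa d^2\ln\frac\Gamma d\Big)^{1/3}\Big(\frac{2k}3\Big)^{2/3}+d\,k^{1/3}(2\sqrt d)^{2/3}\Big].$$

Dividing by $k$ completes the proof. ■

**Proposition 1:** Given any library and its usages, Algorithm 1 returns fewer than $d^2(3\ln d+20)$ columns. All task models are unchanged, and the objective does not increase.

**Proof:** The last sentence follows from Equations 2 and 3, since $\mathbf a$ always bounds the true usages from above and $\|\mathbf L\|_F^2+2\sum_ja_j$ never increases.

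The move changes only at the thresholds that the algorithm tries. At termination, either $k\le d$ or Equation 6 holds with $\varepsilon=1/5$ and $\kappa=1$. For $x\ge3$, the left side of Equation 6 increases and the right side decreases. It therefore suffices to show that it fails at $x=3\ln d+20$. There,

$$\ln(26dx)\le\ln520+1.15\ln d\le0.39x .$$

The right side is thus at most $1.03(0.558+0.216)<0.8$, while the left side is at least $\frac{13}{15}\cdot\frac{19}{20}>0.82$. ■

**Proposition 2:** For every $d$, $K(d)<d^2(3\ln d+20)$. As $d\to\infty$, $K(d)\le(\frac8{9\pi}+o(1))d^2\ln d$. Moreover, $\Delta(d,k)=0$ for $k\ge K(d)$.

**Proof:** A global minimizer admits no improving move, because the resulting library could be padded with zeros to the original size. The calculation in Proposition 1 gives the first bound.

For the second, take $\kappa=2(d+1)/(\pi d)$ and $x=c\ln d$. As $d\to\infty$, Equation 6 tends to

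$$1-2\varepsilon/3\le(1+\varepsilon^2)^{2/3}\big(8/(9\pi c)\big)^{1/3}.$$

If $c>8/(9\pi)$, this fails for small $\varepsilon$. Monotonicity then excludes all larger $x$.

Finally, deleting zero columns shows that $\mathrm{OPT}_k$ is constant for $k\ge K(d)$. ■

The dimension can be replaced by the rank of the learned models. At a minimizer, $\mathbf L$ lies in the column space of $\mathbf{LS}$, since otherwise projecting it there would lower the penalty. The argument then runs inside that space.

**Proposition 3:** For $k\ge2d$, $\Delta(d,k)\le(2d^2/k)^{1/3}\exp(-k/(3d^2))$.

**Proof:** By Proposition 2, some library attains $\mathrm{OPT}_\infty$. Order its weights decreasingly, extend them by zeros, and put $W_m=\sum_{j>m}w_j$. By Equation 5, all columns after the $m$th can be replaced by $d$ columns at cost at most $3(d^2w_{m+1}W_m^2)^{1/3}$.

Optimality forces this quantity to be at least $3W_m$. Thus $w_{m+1}\ge W_m/d^2$ for every $m\ge0$, and so $W_m\le W\exp(-m/d^2)$. Now make the replacement at $m=k-d\ge k/2$. The claim follows from $w_{m+1}\le W/m$ and $3W\le\mathrm{OPT}_\infty$. ■

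## 4. Evaluation

We evaluate the guarantees analytically, by constructing linear regression problems on which they are nearly attained. Except in Proposition 6, $d$ is assumed to exceed a sufficiently large absolute constant.

### 4.1. Task Sets

Given weights $w_j$ and unit vectors $\mathbf u_j$ for $1\le j\le T$, put

$$r_j=\sqrt{w_j},\qquad\mathbf l_j=r_j\mathbf u_j,\qquad\boldsymbol\theta^{(j)}=w_j\mathbf l_j,\qquad W=\sum_jw_j .$$

Task $j$ has design matrix $\sqrt d\,\mathbf I$ and noiseless labels generated by $\boldsymbol\theta^{(j)}$. Let $\boldsymbol\Theta$ have columns $\boldsymbol\theta^{(j)}$. With squared loss and $\mu=2\lambda T$, ELLA's objective satisfies

$$\frac{e(\mathbf L,\mathbf S)}\lambda=\frac{\|\boldsymbol\Theta-\mathbf{LS}\|_F^2}{\lambda T}+\|\mathbf L\|_F^2+2\|\mathbf S\|_1 . \tag{8}$$

Giving each task its own column $\mathbf l_j$ achieves the value $3W$. We use two families of weights, with directions supplied by Lemma 4.

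**Graded Tasks.** Here $T=\lceil d^2\ln d/150\rceil$, $N=d^2/70$ and $w_j=\exp(-j/N)$. Consequently $W\le N$ and $w_T\ge d^{-7/15}/2$.

**Uniform Tasks.** For a given cap $k$, we take $T=\lceil10^4k\ln d\rceil$ and $w_j=1$.

### 4.2. Certifying Lower Bounds

Let $\|\mathbf x\|_{\mathbf B}=\min\{\|\mathbf c\|_1:\mathbf{Bc}=\mathbf x\}$, with value $\infty$ if there is no solution. Define

$$\Phi(\mathbf B)=\|\mathbf B\|_F^2+2\sum_jw_j\|\mathbf l_j\|_{\mathbf B},$$

and let $\Phi_k$ be its infimum over matrices with $k$ columns.

**Lemma 3:** In Equation 8, $\liminf_{\lambda\to0}\mathrm{OPT}_k/\lambda\ge\Phi_k$. Hence $1+\Delta(d,k)\ge\Phi_k/(3W)$.

**Proof:** Along any sequence $\lambda\to0$ on which $\mathrm{OPT}_k/\lambda$ is bounded, the minimizers are bounded. Each limit point satisfies $\mathbf{LS}=\boldsymbol\Theta$, so its penalty is at least $\Phi(\mathbf L)\ge\Phi_k$. The second claim follows from $0<\mathrm{OPT}_\infty\le3\lambda W$. ■

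We bound $\Phi$ by weak duality. If $|\langle\mathbf b,\mathbf v\rangle|\le t$ for all $\mathbf b\in\mathbf B$, then

$$\|\mathbf x\|_{\mathbf B}\ge\langle\mathbf x,\mathbf v\rangle/t . \tag{9}$$

The certificates $\mathbf v$ come from three published facts about a standard Gaussian vector $\mathbf z$.

- **Concentration** (Boucheron et al., 2013, Theorem 5.6). If $\phi$ is 1-Lipschitz and $t\ge0$, then $\Pr[\phi(\mathbf z)-\mathbb E\phi(\mathbf z)\ge t]\le\exp(-t^2/2)$.
- **Transport** (Talagrand, 1996, applied to the Gaussian measure conditioned on $\mathcal K$). For closed $\mathcal K$, $\mathbb E\,\mathrm{dist}(\mathbf z,\mathcal K)^2\le-2\ln\Pr[\mathbf z\in\mathcal K]$.
- **Slabs** (Šidák, 1967). The probability of a finite intersection of origin-symmetric slabs is at least the product of their probabilities.

Let $\psi(x)=-\ln(1-\exp(-x/2))$, with $\psi(\infty)=0$. This function decreases, is at most $2/x$, and has $\int_0^\infty\psi=\pi^2/3$. A square contains its inscribed disc, so a standard normal scalar $z$ satisfies $-2\ln\Pr[z^2\le x]\le\psi(x)$.

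**Lemma 4:** Let $T\le d^3$, $w_j\in(0,1]$, $t_j\ge1/d$ and $\eta=d^{-0.48}$. There are unit vectors $\mathbf u_1,\dots,\mathbf u_T$ with the following property. For every $\mathbf H$ with $n\ge0$ columns and $\|\mathbf H\|_F\le d$, there are vectors $\mathbf v_1,\dots,\mathbf v_T$ such that:

A. $|\langle\mathbf v_i,\mathbf v_j\rangle|\le\eta$ for $i\ne j$.

B. $|\langle\mathbf h,\mathbf v_j\rangle|\le t_j$ for all $\mathbf h\in\mathbf H$ and all $j$.

C. With $\delta_j=\|\mathbf v_j-\mathbf u_j\|$, we have $\sum_jw_j\delta_j^2\le1.04\,\Psi(\mathbf H)+1200\,n\ln d$, where

$$\Psi(\mathbf H)=\frac1d\sum_{\mathbf h\in\mathbf H}\sum_jw_j\,\psi\Big(\frac{0.99\,d\,t_j^2}{\|\mathbf h\|^2}\Big).$$

**Proof:** Draw independent $\mathbf g_j\sim\mathcal N(\mathbf 0,\mathbf I/d)$ and set $\mathbf u_j=\mathbf g_j/\|\mathbf g_j\|$. The matrix $\mathbf H$ may depend on this sample. We therefore build its certificates from a nearby tuple that is typical for $\mathbf H$.

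*A fixed matrix.* Fix $\tilde{\mathbf H}$, and let $\Pi_j$ be the Euclidean projection onto

$$\{\mathbf y:|\langle\tilde{\mathbf h},\mathbf y\rangle|\le0.995\,t_j\text{ for all }\tilde{\mathbf h}\in\tilde{\mathbf H}\}.$$

This map is odd and 1-Lipschitz. Let $\mathcal A(\tilde{\mathbf H})$ be the closed set of tuples $(\mathbf x_1,\dots,\mathbf x_T)$ satisfying

$$\max_j\|\mathbf x_j\|\le2,\qquad\max_{i\ne j}|\langle\Pi_i\mathbf x_i,\Pi_j\mathbf x_j\rangle|\le\frac\eta2,\qquad\sum_jw_j\|\mathbf x_j-\Pi_j\mathbf x_j\|^2\le1.01\,\Psi(\tilde{\mathbf H}).$$

For the Gaussian sample, the first condition fails with probability $o(1)$. Given $\mathbf g_i$ of length at most 2, the inner product in the second condition is an odd 2-Lipschitz function of $\mathbf g_j$. Its absolute value exceeds $\eta/2$ with probability at most $2\exp(-d\eta^2/32)=o(T^{-2})$. These estimates are uniform in $\tilde{\mathbf H}$.

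By the transport and slab inequalities, the sum in the third condition has mean at most $\Psi(\tilde{\mathbf H})$. By Markov's inequality, that condition holds with probability at least $1/101$. Thus $\mathcal A(\tilde{\mathbf H})$ has probability at least $1/200$.

Let $D$ be the distance in $\mathbb{R}^{dT}$ from the sample to $\mathcal A(\tilde{\mathbf H})$. Concentration applied to $-D$ gives $\mathbb ED\le\sqrt{2\ln(200)/d}$. Applied to $D$, it then gives, for $n\ge1$,

$$\Pr[D^2>11\,n\ln d]\le d^{-5dn}.$$

*All matrices.* At most $d^{4dn}$ matrices with $n$ columns have all entries in $d^{-2}\mathbb Z\cap[-d,d]$. Since $\sum_{n\ge1}d^{-dn}=o(1)$, we can fix a sample for which $D^2\le11n\ln d$ for all these matrices and all $n\ge1$. We may also require $\|\mathbf g_j\|\ge0.999$ and $|\langle\mathbf u_i,\mathbf u_j\rangle|\le\eta$ for all $i\ne j$, since these hold with probability $1-o(1)$.

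For $n=0$, take $\mathbf v_j=\mathbf u_j$. Otherwise, round the entries of $\mathbf H$ toward zero to obtain a grid matrix $\tilde{\mathbf H}$. Each column moves by at most $d^{-3/2}$, and $\Psi(\tilde{\mathbf H})\le\Psi(\mathbf H)$. Choose $(\mathbf x_j)\in\mathcal A(\tilde{\mathbf H})$ nearest to the sample, and put $\mathbf v_j=\Pi_j\mathbf x_j/\|\mathbf g_j\|$.

Part (A) is immediate. Part (B) follows from $(0.995t_j+2d^{-3/2})/0.999\le t_j$. For (C), multiply

$$\delta_j^2\le1.003\big(1.01\|\Pi_j\mathbf x_j-\mathbf x_j\|^2+101\|\mathbf x_j-\mathbf g_j\|^2\big)$$

by $w_j\le1$ and sum over $j$. ■

The next lemma has no error term, which allows it to control even the tasks of smallest weight.

**Lemma 5:** For the graded tasks, with directions given by Lemma 4 for $t_j=r_j/2$, every $k$ satisfies

$$\Phi_k\ge3W+10^{-4}\sum_{k<j\le T}w_j .$$

**Proof:** Let $\mathbf B$ have $k$ columns. We may assume $\|\mathbf B\|_F\le d$, since $d^2>4W$. Call a column *long* if its length exceeds $\ln d$, and *short* otherwise.

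*Long columns.* Apply Lemma 4 to the matrix $\mathbf H$ of long columns, of which there are $n\le\|\mathbf H\|_F^2/\ln^2d$. Since $w_j\le(N+1)(w_j-w_{j+1})$ and $\psi$ decreases, every $a>0$ satisfies

$$\sum_jw_j\psi(aw_j)\le(N+1)\int_0^\infty\psi(aw)\,\mathrm dw=\frac{(N+1)\pi^2}{3a}.$$

It follows that

$$\sum_jw_j\delta_j^2\le\Big(\frac{1.04}{0.99}\cdot\frac{4\pi^2}3\cdot\frac{N+1}{d^2}+\frac{1200}{\ln d}\Big)\|\mathbf H\|_F^2\le\frac{\|\mathbf H\|_F^2}5, \tag{10}$$

because the coefficient tends to a limit below $0.198$.

*Short columns.* Call task $j$ *good* if $\delta_j\le4/5$. For good tasks, $1/5\le\|\mathbf v_j\|\le9/5$, and the unit vectors $\mathbf y_j=\mathbf v_j/\|\mathbf v_j\|$ satisfy

$$|\langle\mathbf y_i,\mathbf y_j\rangle|\le25\eta\quad(i\ne j),\qquad\alpha_j:=\langle\mathbf u_j,\mathbf y_j\rangle\ge\sqrt{1-\delta_j^2}\ge1-\delta_j^2 .$$

A column $\mathbf b$ *serves* a good task $j$ if $|\langle\mathbf b,\mathbf v_j\rangle|>r_j/2$. In that case $x_{\mathbf bj}:=|\langle\mathbf b,\mathbf y_j\rangle|>r_j/4$. Only short columns serve tasks, by Lemma 4(B).

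If some tasks are served by $\mathbf b$ and by no other column, choose one with the largest $r_j$ as the *owner* of $\mathbf b$. There are at most $k$ owners.

Fix a column $\mathbf b$ serving $m\ge1$ tasks. Abbreviate $x_j=x_{\mathbf bj}$, let sums range over these tasks, and put $X=\sum_jx_j$. Set $\zeta=\eta\ln^2d/r_T^2$, which tends to zero because $0.48>7/15$. Since $X=\langle\mathbf b,\sum_j\pm\mathbf y_j\rangle$ and $m\le4X/r_T$,

$$X^2\le(m+25\eta m^2)\ln^2d\le\frac{4X\ln^2d}{r_T}+400\zeta X^2 .$$

Hence $X\le8\ln^2d/r_T$. Write $\sum'$ for a sum omitting the owner, if there is one. Every pair of distinct tasks includes a non-owner, so

$$25\eta\sum_{i\ne j}x_ix_j\le50\eta X{\sum_j}'x_j\le1600\zeta{\sum_j}'x_j^2\le\xi{\sum_j}'x_j^2,\qquad\xi:=10^{-5}.$$

Expanding $\|\mathbf b-\sum_j\langle\mathbf b,\mathbf y_j\rangle\mathbf y_j\|^2\ge0$ now gives $\|\mathbf b\|^2\ge\sum_jx_j^2-\xi\sum_j'x_j^2$.

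Define the *share* $p_j$ of task $j$ as the sum of $(x_{\mathbf bj}/r_j)^2$ over the columns serving it, multiplied by $1-\xi$ unless $j$ is an owner. We have shown that $\sum_jw_jp_j\le\|\mathbf B\|_F^2-\|\mathbf H\|_F^2$. Together with Equation 10, this yields

$$\Phi(\mathbf B)\ge\sum_jw_jC_j,\qquad C_j:=p_j+2\|\mathbf l_j\|_{\mathbf B}+5\delta_j^2 .$$

The weights decrease, so it suffices to prove $C_j\ge3$ for owners and $C_j\ge3+10^{-4}$ for all other tasks.

*Unserved tasks.* If $j$ is not good, then $C_j\ge5\delta_j^2>3.2$. If it is good but unserved, Equation 9 with $\mathbf v_j$ gives $C_j\ge4(1-\delta_j)+5\delta_j^2\ge3.2$.

*Served tasks.* Let $x=\max_{\mathbf b\in\mathbf B}|\langle\mathbf b,\mathbf y_j\rangle|/r_j$, which is attained at a serving column. Equation 9 gives $\|\mathbf l_j\|_{\mathbf B}\ge\alpha_j/x$, and

$$x^2+2\alpha_j/x\ge\alpha_j(x^2+2/x)\ge3-3\delta_j^2 .$$

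Thus $C_j\ge3$ for owners, and $C_j\ge3-3\xi+2\delta_j^2$ for non-owners. A second serving column adds at least $(1-\xi)/16$ to the latter bound. This settles every non-owner that has two serving columns or has $\delta_j\ge0.01$.

*The remaining case.* Now $j$ is a non-owner served only by $\mathbf b$, and $\delta_j<0.01$. The column $\mathbf b$ has an owner $i\ne j$ with $r_i\ge r_j$. Put $s=|\langle\mathbf b,\mathbf v_j\rangle|/r_j$. Since $\|\mathbf v_j\|\le1.01$, we have $p_j\ge0.98s^2$.

If $s\le3/4$, Equation 9 with $\mathbf v_j$ gives $C_j\ge0.98(s^2+2/s)>3.1$.

If $s>3/4$, we use the owner's certificate to improve that of task $j$. Put

$$\mathbf v=\mathbf v_j-\gamma\frac{r_j}{r_i}\mathbf v_i,\qquad|\gamma|=\frac{r_i}{4|\langle\mathbf b,\mathbf v_i\rangle|}<\frac12,$$

with the sign of $\gamma$ chosen so that $|\langle\mathbf b,\mathbf v\rangle|=(s-\frac14)r_j$. Every other column serves neither $i$ nor $j$, so its inner product with $\mathbf v$ is at most $3r_j/4$ in absolute value. Moreover,

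$$\langle\mathbf u_j,\mathbf v\rangle\ge0.99-\tfrac12(\eta+0.01\cdot1.8)\ge0.98 .$$

With $z=\max\{\frac34,s-\frac14\}$, Equation 9 gives $C_j\ge0.98(s^2+2/z)$. If $z=\frac34$, the bracket exceeds $\frac9{16}+\frac83$. Otherwise it is at least $z^2+\frac2z+\frac7{16}\ge3+\frac7{16}$. In both cases $C_j>3.1$. ■

### 4.3. Results

**Proposition 4:** $K(d)\ge d^2\ln d/150$. Moreover, for $k\le d^2\ln d/160$,

$$\Delta(d,k)\ge10^{-5}\exp(-70k/d^2).$$

Both bounds are witnessed by noiseless linear regression tasks.

**Proof:** Use the graded tasks. Lemma 5 gives $\Phi_{T-1}>3W$. By Lemma 3, $\mathrm{OPT}_{T-1}>3\lambda W\ge\mathrm{OPT}_T$ for all sufficiently small $\lambda$. Every minimizer with $k\ge T$ therefore has at least $T$ nonzero columns.

If $k\le d^2\ln d/160$, then $T-k\ge N$, so $\sum_{k<j\le T}w_j\ge\frac12W\exp(-k/N)$. Lemmas 3 and 5 give the bound on $\Delta$. ■

**Proposition 5:** There is an absolute constant $c>0$ such that $1+\Delta(d,k)\ge c\,(d^2/(k\ln d))^{1/3}$ for all $k\ge1$.

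**Proof:** Use the uniform tasks. We show that $1+\Delta(d,k)\ge(d^2/T)^{1/3}/15$, which is trivial if $T>d^2$. Otherwise, put $\beta=(dT)^{1/3}\le d$ and take the directions from Lemma 4 with $t_j=5\beta/d$.

Let $\mathbf B$ have $k$ columns. If $\|\mathbf B\|_F>\beta$, then $\Phi(\mathbf B)>\beta^2$. If not, apply Lemma 4 with $\mathbf H=\mathbf B$. Since $\psi(x)\le2/x$,

$$\frac1T\sum_j\delta_j^2\le\frac{1.04\cdot2}{0.99\cdot25}+0.12<\frac14 .$$

Thus $\sum_j\langle\mathbf u_j,\mathbf v_j\rangle\ge T/2$, and Equation 9 gives $\Phi(\mathbf B)\ge Td/(5\beta)=\beta^2/5$. Lemma 3 with $W=T$ completes the proof. ■

Table 1 combines these bounds with those of Section 3.4.

*Table 1. The worst-case price of limiting the library to $k$ columns.*

| Cap | Price |
|---|---|
| $2d\le k\le d^2$ | $1+\Delta$ is $(d^2/k)^{1/3}$, up to a factor $O(\ln^{1/3}d)$ |
| $d^2\le k\le d^2\ln d/160$ | $\Delta=\exp(-\Theta(k/d^2))$ |
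| $k\ge(\frac8{9\pi}+o(1))d^2\ln d$ | $\Delta=0$ |

Our last result shows why local optimization alone cannot guarantee a small library.

**Proposition 6:** For every $d\ge2$ and every $T$, some linear regression instance has a local minimizer with $T$ nonzero columns.

**Proof:** In Equation 8, take $w_j=1$, pairwise nonparallel $\mathbf u_j$, and $\lambda=1/(4T)$. Consider the single-task objective

$$\phi_j(\mathbf l,s)=4\|\mathbf u_j-s\mathbf l\|^2+\|\mathbf l\|^2+2|s| .$$

It equals 3 at $(\mathbf u_j,1)$ and is at least 4 when $s\mathbf l=\mathbf 0$. For fixed $s$, the best $\mathbf l$ is parallel to $\mathbf u_j$. It therefore has a minimizer $(a\mathbf u_j,s_0)$, with $a,s_0>0$ independent of $j$.

Let $\mathbf L^*$ have columns $a\mathbf u_j$. Stationarity in $s$ shows that the residual $\boldsymbol\rho_j=(1-as_0)\mathbf u_j$ satisfies $4\langle a\mathbf u_j,\boldsymbol\rho_j\rangle=1$. Hence

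$$4|\langle a\mathbf u_i,\boldsymbol\rho_j\rangle|=|\langle\mathbf u_i,\mathbf u_j\rangle|<1\qquad(i\ne j).$$

These are the Lasso optimality conditions for task $j$ to use only column $j$. The best one-column code varies continuously near $\mathbf L^*$, so the strict inequalities persist in a neighborhood. There,

$$\min_{\mathbf S}e(\mathbf L,\mathbf S)/\lambda=\sum_j\min_s\phi_j(\mathbf l_j,s),$$

which is minimized at $\mathbf L^*$. ■

## 5. Conclusion

ELLA's Frobenius penalty limits the size of an optimal library, and the worst-case limit is $\Theta(d^2\log d)$. Any larger library can be consolidated in polynomial time without altering a prediction, although local optimization may never shrink it.

These results concern the training objective in the worst case. The ceiling exceeds the number of tasks in ELLA's original benchmarks, and our lower bounds are proved only for very large $d$. It remains open whether $K(d)/(d^2\ln d)$ converges, and whether the logarithm in Proposition 5 can be removed. The effect of consolidation on transfer to future tasks also remains to be studied.
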